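# Instance-Optimal Dueling Bandits on General Arm Spaces without Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper characterizes, up to logarithmic factors, the regret that can be certified on an individual dueling bandit problem at a finite time. The arms may be finite in number or form a continuum. The preferences may be cyclic and need not have a Condorcet winner. Prior knowledge is described by an arbitrary convex symmetric class of functions. We define an explicit complexity $\Gamma_T$ of the instance and give a horizonless algorithm whose regret is $\tilde O(1+\Gamma_T)$ for all $T$, with high probability. The algorithm also reports a valid bound of this size. We prove that no algorithm can report a substantially smaller one. This converse holds for every $K$-armed problem with probabilities in $[1/4,3/4]$, and for general classes after constant-factor rescaling. In particular, continuous dueling bandits can be solved at the rates known for numerical rewards, with neither convexity nor transitivity.

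## 1. Introduction

We introduce and analyze Relative Optimal Design (ROD), an algorithm for the *dueling bandit problem* (Yue et al., 2012). In this problem a learner repeatedly compares two arms and sees only which one won.

Zoghi et al. (2014) showed that logarithmic regret with $K$ arms requires neither transitivity nor a known horizon. Their RUCB algorithm needs only a Condorcet winner. They asked for an extension to continuous sets of arms without the convexity assumed by Yue and Joachims (2009). Behind this lies a broader question. *Without transitivity, what determines the difficulty of a given dueling problem, and can one algorithm adapt to it?*

The obstacle is that the unknown is a function of two arms. Estimating all of it is too expensive, and without transitivity, performance against one opponent says little about performance against another.

We show that the difficulty is nevertheless governed by functions of one arm. Take a distribution $\mu$ over the arms. For each challenger, add its true advantage over $\mu$ to the largest further advantage that a change of utility could give it without being detected from duels drawn from $\mu$. Maximize this over challengers and minimize over $\mu$. The result is the regret per duel that can be certified.

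Our contributions are the following:

- A horizonless algorithm that attains this complexity on every instance of every convex symmetric class, at all times, up to logarithmic factors (Theorem 3).
- A matching lower bound on the instance itself for algorithms that certify their regret, and a local minimax bound for all algorithms (Theorem 4).
- An explicit two-sided formula for $K$-armed problems, with or without a Condorcet winner (Theorem 6).
- Regret $\tilde O(T^{(z+1)/(z+2)})$ on continuous arm spaces, where $z$ is a near-optimality dimension (Corollary 9). For twice differentiable preferences with quadratic growth this is $\tilde O(\sqrt T)$ in every fixed dimension.

## 2. Problem Setting

The arms form a compact metric space $X$, possibly finite. Arm $x$ beats arm $y$ with probability $\frac12+\Delta(x,y)$, where $\Delta$ is continuous and $\Delta(x,y)=-\Delta(y,x)$. In round $t$ the learner picks $(x_t,y_t)$. It observes $o_t=\frac12$ if $x_t$ wins and $o_t=-\frac12$ otherwise.

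For a distribution $\mu$ and a function $h$, write $h(\mu)=\langle\mu,h\rangle$ for the mean and $V_\mu(h)$ for the variance. We extend $\Delta$ bilinearly to distributions, so $\Delta(\mu,\mu)=0$.

**Regret.** Following Dudík et al. (2015), we use
$$R_T=\max_{x\in X}\sum_{t=1}^T\frac{\Delta(x,x_t)+\Delta(x,y_t)}2 .$$
When a Condorcet winner exists, $R_T$ is at least the regret of Zoghi et al. (2014). A *von Neumann winner* is a distribution $\rho$ with $\Delta(\rho,x)\ge0$ for all $x$. One always exists, by the minimax theorem.

**Structure.** The learner knows a compact convex set $F=-F$ of continuous functions on $X$, each with $\operatorname{osc}(h):=\max h-\min h\le1$. We write $\Delta\in\mathcal P(F)$ if, for every $y$, the function $\Delta(\cdot,y)$ is an element of $F$ plus a constant. The $K$-armed problem is the case $F=[-\frac12,\frac12]^K$. Bounded Lipschitz, Hölder, linear and kernel classes are other examples. Convexity is required of the set $F$, not of its members.

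Let $\varrho(x,y)=\max_{h\in F}|h(x)-h(y)|$. We assume that for every $r\le1$ the space has an $r$-net under $\varrho$ of size at most $Kr^{-\omega}$. With $K$ arms, $\omega=0$.

**Certificates.** An algorithm that guesses the instance can have no regret on it, so a lower bound for a single instance needs a requirement of validity. We use the analogue of the one in fixed-confidence identification. An algorithm is *$\delta$-certified* on a set of instances if it reports numbers $0\le U_1\le U_2\le\cdots$, with $U_T$ computed from the first $T$ duels, such that on each of these instances
$$P(\forall T,\ R_T\le U_T)\ge1-\delta .$$

**Complexity.** For $m>0$ define the *width*
$$w_{\mu,m}(x)=\max_{h\in F}\frac{h(x)-h(\mu)}{\sqrt{1+mV_\mu(h)}}\in[0,1].$$
Adding $h(x)-h(y)$ to $\Delta(x,y)$ raises the advantage of $x$ over $\mu$ by $h(x)-h(\mu)$. This change is hard to detect from $m$ duels drawn from $\mu$ when $mV_\mu(h)$ is small. With the absolute constant $\kappa$ fixed in Section 4, put
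$$\varepsilon_m(\Delta)=\inf_\mu\max_x\big[\Delta(x,\mu)+\kappa\,w_{\mu,m}(x)\big],\qquad \Gamma_T(\Delta)=\sup_{1\le m\le T}m\,\varepsilon_m(\Delta).\tag{1}$$
Averaging over $x\sim\mu$ shows that $\varepsilon_m\ge0$.

## 3. Related Work

**Finitely many arms.** With a Condorcet winner, Komiyama et al. (2015) obtained the optimal asymptotic constant. Saha and Gaillard (2022) obtained expected regret $O(\sum_i\log T/\Delta_i)$, where $\Delta_i$ is the winner's advantage over arm $i$. Without a Condorcet winner, Balsubramani et al. (2016) and Ito et al. (2025) gave bounds in terms of the support and gaps of an equilibrium. Corollary 8 recovers bounds of these forms, with high probability and more logarithmic factors. Theorem 6 gives a quantity that can be polynomially smaller and is matched from below on each matrix.

**Continuous arms.** For numerical rewards, rates in terms of the zooming or near-optimality dimension are due to Kleinberg et al. (2008) and Bubeck et al. (2011). Podimata and Slivkins (2021) gave an adversarial version. For duels, Kayal et al. (2025) treat kernel classes under a Bradley–Terry utility model. Sharma et al. (2026) treat Lipschitz problems by eliminating cubes in rounds, and theirs is the closest work to Corollary 9. That corollary allows any order of smoothness, and preferences with no best arm.

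**General classes.** Definition (1) is a relative of the constrained decision-estimation coefficient (Foster et al., 2023). The upper bounds in that theory take the worst case over reference models, as do its adversarial versions (Foster et al., 2022). Here the coefficient is evaluated at the true instance. Wagenmaker and Foster (2023) study finite-time approaches to the asymptotic instance-optimal constant. Wagenmaker et al. (2021) use regret-aware experimental design for linear bandits. Instance-wise lower bounds for certified algorithms appear in Lipschitz optimization (Bachoc et al., 2021).

**Techniques.** Our estimator is the affine estimator associated with a modulus of continuity (Donoho, 1994). The update is multi-scale exponential weights (Bubeck et al., 2019). Drawing one arm from the previous epoch comes from Doubler (Ailon et al., 2014). Lemma 7 is a static form of the self-bounding argument (Zimmert and Seldin, 2021). The main new step is to make self-play solve the design problem (1) without estimating $\Delta$.

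## 4. Method

Fix the constants
$$A=160,\qquad\beta=2A,\qquad\kappa=4\beta A,\qquad\lambda=100\beta^2 .$$
We have not optimized them. ROD runs in epochs $k=0,1,\dots$ with
$$m_k=(5/4)^k,\quad r_k=\frac1{8\beta m_k^2},\quad L_k=\ln\frac{32\cdot4^kKr_k^{-\omega}}{\delta},\quad n_k=\lceil6\lambda L_k^2m_k\rceil .$$
Then $3\le L_k\le L_{k+1}\le2L_k$ and $n_{k+1}\le6n_k$. Let $X_k$ be an $r_k$-net of size at most $Kr_k^{-\omega}$. Each epoch has a fixed *design* $\mu_k$, which is a distribution over arms. Within an epoch we drop the index $k$, number the rounds $1,\dots,n$, and write
$$w=w_{\mu,m},\qquad u=w+1/m,\qquad\gamma=\lambda Lm\,u .$$

The first arm of each duel is drawn from $\mu$. The second is drawn from an adaptive distribution $\pi_t$ on $X_k$, which is updated with a gain made of three parts.

**(1) An estimate.** Let $h_x$ attain the maximum defining $w(x)$, and set
$$\phi_x=m\,w(x)\,\frac{h_x-h_x(\mu)}{\sqrt{1+mV_\mu(h_x)}} .$$
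Then $\phi_x(x_t)o_t$ estimates $\Delta(x,\pi_t)-\Delta(\mu,\pi_t)$.

**(2) A bonus for being uncertain.** For a distribution $\nu$ let
$$Q_\nu(h)=\tfrac14\big\langle\mu+\nu,(h-h(\mu))^2\big\rangle,\qquad B_\nu(x)=\max_{h\in F}\frac{h(x)-h(\mu)}{\sqrt{1+mQ_\nu(h)}} .$$
This approximates the width that $x$ would have under the design $(\mu+\nu)/2$. Write $B_t=B_{\pi_t}$.

**(3) A bonus for being informative.** Let $h$ attain the maximum defining $B_t(x)$, and let $\psi_{t,x}=(h-h(\mu))/\sqrt{1+mQ_{\pi_t}(h)}$. Set
$$I_t(y)=\frac m8\sum_{x\in X_k}\pi_t(x)\,B_t(x)\,\psi_{t,x}(y)^2 .$$
This measures how fast playing $y$ reduces the uncertainty about the arms favored by $\pi_t$.

The algorithm keeps track of
$$b_t=\langle\pi_t,B_t\rangle,\qquad p_t=\langle\pi_t,u\rangle,\qquad P_\tau=\max_{t\le\tau}p_t\quad(P_0=0),$$
$$S(\tau)=\sum_{t\le\tau}(2\beta b_t+2p_t)+2mLP_\tau .$$

> **Algorithm 1: Relative Optimal Design**
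>
> **Input:** $F$ and $\delta\in(0,1)$. Let $\mu_0$ be any point mass and $e_0=3A$.
>
> For $k=0,1,2,\dots$:
>
> 1. Let $\pi_1$ put mass $1-1/m$ on a minimizer of $u$ in $X_k$ and spread the remaining mass uniformly over $X_k$.
> 2. For $t=1,\dots,n$:
>    - Draw $x_t\sim\mu$ and $y_t\sim\pi_t$ independently, and observe $o_t$.
>    - Set $G_t(x)=\phi_x(x_t)o_t+\beta B_t(x)+2\beta I_t(x)$ for $x\in X_k$.
>    - Set $\pi_{t+1}(x)=\pi_t(x)\exp\big((G_t(x)-\zeta_t)/\gamma(x)\big)$, where $\zeta_t\in\mathbb R$ makes the total mass one.
>    - Set $S_k=S(t)$ and report $U=2\sum_{j\le k}(n_je_j+S_j)$.
> 3. With $\bar\pi=\frac1n\sum_{t\le n}\pi_t$, set $\mu_{k+1}=\frac12(\mu_k+\bar\pi)$ and $e_{k+1}=\frac12e_k+S_k/n_k+A/m_k$.

No horizon is required. The number $e_k$ will bound the advantage of every arm over $\mu_k$.

## 5. Theoretical Results

We begin with two lemmas, use them to prove the upper bound in Theorem 3, and then prove the lower bound in Theorem 4. Within an epoch, let $i_t=\langle\pi_t,I_t\rangle$ and $q=\langle\mu,u\rangle$. Let $\bar B,\bar I,b,i,p$ be the averages of $B_t,I_t,b_t,i_t,p_t$ over the epoch.

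**Lemma 1.** *The following hold in every epoch, for every distribution $\nu$ on $X$.*

*(a) $0\le B_t\le\min\{1,2w\}$, $\;0\le I_t\le mw/4$, and $i_t\le b_t/2$. Under $\varrho$, the functions $w$ and $B_t$ are $1$-Lipschitz and $I_t$ is $(m/4)$-Lipschitz.*

*(b) $b_t\le\langle\pi_t,B_\nu\rangle+\langle\nu,I_t\rangle-i_t$.*

*(c) $B_\nu(x)\le2\big(w_{\nu,m}(x)+\langle\mu,w_{\nu,m}\rangle\big)$.*

*(d) $w_{\mu_{k+1},m_{k+1}}(x)\le\bar B(x)+\frac12\langle\bar\pi,\bar B\rangle$.*

*Proof.* (a) Since $\operatorname{osc}(h)\le1$ and $Q_\nu\ge V_\mu/4$, we have $B_t\le\min\{1,2w\}$. By symmetry of $F$, $|\psi_{t,x}(y)|\le B_t(y)$. Also $\langle\pi_t,\psi_{t,x}^2\rangle\le4/m$. Each $\psi_{t,x}$ is $1$-Lipschitz, and $w$ and $B_t$ are maxima of $1$-Lipschitz functions. The claims follow from the definition of $I_t$.

(b) Use the maximizer for $B_t(x)$ as a candidate in $B_\nu(x)$. With $v=\frac m4\langle\nu-\pi_t,\psi_{t,x}^2\rangle>-1$, this gives
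$$B_\nu(x)\ge B_t(x)(1+v)^{-1/2}\ge B_t(x)(1-v/2).$$
Now average over $x\sim\pi_t$.

(c) We have $Q_\nu\ge V_\nu/4$ and $h(x)-h(\mu)\le|h(x)-h(\nu)|+\langle\mu,|h-h(\nu)|\rangle$.

(d) Since $Q_\nu$ is affine in $\nu$, the map $\nu\mapsto B_\nu(x)$ is convex. Hence $B_{\bar\pi}\le\bar B$. For $h\in F$ put $\tilde h=h-h(\mu)$. Then
$$V_{\mu_{k+1}}(h)=\tfrac12\langle\mu+\bar\pi,\tilde h^2\rangle-\tfrac14\tilde h(\bar\pi)^2\ge Q_{\bar\pi}(h).$$
Thus $|\tilde h|\le\bar B\sqrt{1+m_{k+1}V_{\mu_{k+1}}(h)}$ pointwise. Finally, $h(x)-h(\mu_{k+1})=\tilde h(x)-\frac12\tilde h(\bar\pi)$. ∎

The next lemma says that $\pi_t$ competes with each arm, bonuses included, up to an error on the scale of that arm's own width.

**Lemma 2.** *Let $\Delta\in\mathcal P(F)$. With probability at least $1-\delta$, in every epoch, for all $0\le\tau\le n$ and all $x\in X$,*
$$\sum_{t\le\tau}\big[\Delta(x,\pi_t)+\beta B_t(x)+2\beta I_t(x)\big]+\lambda Lm\,p_{\tau+1}\le\sum_{t\le\tau}\big[\beta b_t+2\beta i_t+2p_t\big]+2mLP_\tau+2n\,u(x),\tag{2}$$
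$$\sum_{t\le\tau}\frac{\Delta(x,x_t)+\Delta(x,y_t)}2\le\sum_{t\le\tau}\frac{\Delta(x,\mu)+\Delta(x,\pi_t)+p_t}2+2nq .\tag{3}$$

*Proof.* See the Appendix. ∎

By Lemma 1(a), the right side of (2) is at most $S(\tau)+2nu(x)$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $\Delta\in\mathcal P(F)$ and $\ell_T=\ln(K/\delta)+(\omega+1)\ln(2T)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le U_T\le C\,\ell_T^2\,\ln(2T)\,\big(1+\Gamma_T(\Delta)\big)\qquad\text{for all }T\ge1 .$$

*Proof.* We work on the event of Lemma 2. In a given epoch, put
$$\eta=2p+2mLP_n/n,\qquad s=S(n)/n=2\beta b+\eta .$$
Taking $\tau=n$ in (2) gives
$$\Delta(x,\bar\pi)+\beta\bar B(x)\le s+2u(x)\qquad\text{for all }x.\tag{4}$$

*Step 1: an invariant.* We claim that for every $k$,
$$\Delta(x,\mu_k)+A\,u_k(x)\le e_k\qquad\text{for all }x.\tag{5}$$
This holds for $k=0$ because $u_0\le2$. Suppose it holds in epoch $k$. Averaging (4) over $x\sim\bar\pi$ gives $\beta\langle\bar\pi,\bar B\rangle\le s+2p\le2s$. By Lemma 1(d) and $\beta=2A$,
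$$
\begin{aligned}
\Delta(x,\mu_{k+1})+Au_{k+1}(x)&\le\tfrac12\Delta(x,\mu)+\tfrac12\big(\Delta(x,\bar\pi)+\beta\bar B(x)\big)+\tfrac s2+\tfrac Am\\
&\le\tfrac12\big(e-Au(x)\big)+\tfrac12\big(s+2u(x)\big)+\tfrac s2+\tfrac Am\le e_{k+1}.
\end{aligned}
$$
This proves (5). Averaging (5) over any distribution $\nu$ gives
$$A\langle\nu,u\rangle\le e+\Delta(\mu,\nu).\tag{6}$$
In particular, $1/m\le q\le e/A$.

*Step 2: the certificate is valid.* Let round $T$ be round $\tau$ of epoch $k$, and fix $x$. By (3), replacing the played arms by their distributions in epoch $j$ costs at most $S_j/4+2n_je_j/A$.

After this replacement, a completed epoch $j$ contributes
$$n_j\Delta(x,\mu_{j+1})\le n_je_{j+1}-An_ju_{j+1}(x)\le\tfrac32n_je_j+S_j-An_ju_{j+1}(x).$$
By (2) and (5), the current epoch contributes at most $\frac12n_ke_k+\frac12S_k+n_ku_k(x)$. If $k\ge1$, the last term is cancelled by the term $-An_{k-1}u_k(x)$ from epoch $k-1$. If $k=0$, it is at most $n_0e_0$. Summing over epochs gives $R_T\le U_T$.

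*Step 3: the error $\eta$ is small.* Averaging (4) over $\mu$ gives $\Delta(\mu,\bar\pi)\le s+2q\le s+e$. By (6), $p\le(2e+s)/A$.

Next choose $\tau<n$ with $p_{\tau+1}=P_n$, and average (2) over $\mu$. Since $\Delta(\mu,\pi_t)\ge-e$ by (6), we obtain $\lambda LmP_n\le n(2e+s)$. Therefore
$$\eta\le3(2e+s)/A.\tag{7}$$

*Step 4: comparison with the best design.* Take any $\varepsilon>\varepsilon_m(\Delta)$. There is a distribution $\mu^*$ such that, with $w^*=w_{\mu^*,m}$,
$$\Delta(x,\mu^*)+\kappa w^*(x)\le\varepsilon\qquad\text{for all }x.$$
Put $v=\varepsilon+\Delta(\mu^*,\bar\pi)$. Averaging this inequality over $\bar\pi$ and over $\mu$, and using (5) and (6), we get
$$0\le\kappa\langle\bar\pi,w^*\rangle\le v,\qquad\kappa\langle\mu,w^*\rangle\le\varepsilon+e,\qquad A\langle\mu^*,u\rangle\le\varepsilon+e .$$
By Lemma 1(c) and $\kappa=4\beta A$,
$$2\beta\langle\bar\pi,B_{\mu^*}\rangle\le(v+\varepsilon+e)/A .$$

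Now take $\tau=n$ in (2), average over $\mu^*$, and drop the nonnegative terms involving $B_t$ and $p_{n+1}$ on the left:
$$\Delta(\mu^*,\bar\pi)+2\beta\big(\langle\mu^*,\bar I\rangle-i\big)\le\beta b+\eta+2\langle\mu^*,u\rangle .$$
Lemma 1(b) gives $\langle\mu^*,\bar I\rangle-i\ge b-\langle\bar\pi,B_{\mu^*}\rangle$. The information bonus thus puts $2\beta b$ on the left, against only $\beta b$ on the right. Since $v\ge0$,
$$\beta b\le\frac{v+\varepsilon+e}A+\varepsilon-v+\eta+\frac{2(\varepsilon+e)}A\le\varepsilon+\frac{3(\varepsilon+e)}A+\eta .$$
Together with (7), this gives
$$s=2\beta b+\eta\le\Big(2+\frac6A\Big)\varepsilon+\frac{24e+9s}A .$$
With $A=160$ this reads $151s\le326\varepsilon+24e$. Letting $\varepsilon$ decrease to $\varepsilon_m(\Delta)$,
$$s\le3\varepsilon_m(\Delta)+e/6.\tag{8}$$

*Step 5: summation.* By (8) and the update of $e_k$,
$$m_{k+1}e_{k+1}\le\tfrac56m_ke_k+\tfrac54\big(3m_k\varepsilon_{m_k}(\Delta)+A\big).$$
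If round $T$ lies in epoch $k$, then $m_k\le T$. Hence $m_je_j=O(1+\Gamma_T)$ for all $j\le k$. By (8), $n_je_j+S_j=O(L_j^2(1+\Gamma_T))$ for all $j\le k$. Finally, $k+1=O(\ln(2T))$ and $L_k=O(\ell_T)$. ∎

We now turn to the converse. For a function $g$, write
$$\Delta^g(x,y)=\Delta(x,y)+g(x)-g(y).$$

**Theorem 4.** *Suppose that $|\Delta|\le\frac14$ and that $\operatorname{osc}(h)\le1/(32\kappa)$ for all $h\in F$. Let $\mathcal N=\{\Delta^g:g\in4\kappa F\}$.*

*(a) If an algorithm is $\delta$-certified on $\mathcal N$, then on the instance $\Delta$, for every $T$,*
$$P\big(U_T\ge2^{-14}\kappa^{-2}\,\Gamma_T(\Delta)-1\big)\ge1-7\sqrt\delta .$$

*(b) Let $m\ge2^{12}\kappa^2t$ and $\varepsilon_m(\Delta)>0$. Every algorithm, certified or not, satisfies $P\big(R_t>t\,\varepsilon_m(\Delta)/2\big)>1/64$ on some instance in $\mathcal N$.*

*Proof.* Fix $t\ge1$ and $m\ge2^{12}\kappa^2t$ with $\varepsilon=\varepsilon_m(\Delta)>0$. Suppose that $U_t$ satisfies $P(R_t\le U_t)\ge1-\delta$ on every instance of $\mathcal N$. We show that on $\Delta$,
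$$P(U_t\le t\varepsilon/2)\le7\sqrt\delta.\tag{9}$$

*Choice of the alternatives.* Let $\hat\mu$ be the empirical distribution of the $2t$ arms played, so that $R_t=t\max_x\Delta(x,\hat\mu)$. Let $\mathcal G=\{R_t\le U_t\le t\varepsilon/2\}$. We may assume $P(\mathcal G)>0$. Put $\mu=\mathbb E[\hat\mu\mid\mathcal G]$. Then $\Delta(y,\mu)\le\varepsilon/2$ for all $y$.

By (1), some arm $x$ has $\Delta(x,\mu)+\kappa w_{\mu,m}(x)\ge\varepsilon$. Let $h$ attain $w_{\mu,m}(x)$, and set
$$\sigma=\varepsilon/2-\Delta(x,\mu)\ge0,\qquad g=\frac{4\kappa h}{\sqrt{1+mV_\mu(h)}} .$$
Then $\Delta^{\pm g}\in\mathcal N$, and
$$\operatorname{osc}(g)\le\tfrac18,\qquad g(x)-g(\mu)\ge4\sigma+2\varepsilon,\qquad V_\mu(g)\le\frac1{256t}.\tag{10}$$

*The certificate fails under one of them.* Let
$$J=\sum_{j\le t}\big(g(x_j)-g(y_j)\big)^2\le4t\,\big\langle\hat\mu,(g-g(\mu))^2\big\rangle .$$
Then $\mathbb E[J\mid\mathcal G]\le1/64$. On $\mathcal G$, the variable $\varepsilon/2-\Delta(x,\hat\mu)$ is nonnegative, with conditional mean $\sigma$. By two applications of Markov's inequality, the event
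$$\mathcal E=\mathcal G\cap\{J\le1/16\}\cap\{\Delta(x,\hat\mu)\ge\varepsilon/2-4\sigma\}$$
has probability at least $P(\mathcal G)/2$. On $\mathcal E$, with $Y=g(\hat\mu)-g(\mu)$,
$$\Delta^g(x,\hat\mu)\ge\tfrac52\varepsilon-Y,\qquad\Delta^{-g}(\mu,\hat\mu)\ge Y-\tfrac12\varepsilon .$$
One of these two quantities is at least $\varepsilon$. So there are an instance $\Delta'\in\{\Delta^g,\Delta^{-g}\}$ and an event $\mathcal E'\subseteq\mathcal E$ with $P(\mathcal E')\ge P(\mathcal G)/4$, on which the regret measured under $\Delta'$ exceeds $U_t$. If $P'$ is the law of the history under $\Delta'$, then $P'(\mathcal E')\le\delta$.

*Change of measure.* Let $\Lambda=dP/dP'$. All winning probabilities under $\Delta'$ lie in $[\frac18,\frac78]$. So the $\chi^2$-divergence in round $j$ is at most $10(g(x_j)-g(y_j))^2$, and conditioning round by round gives $\mathbb E[\Lambda e^{-10J}]\le1$. By Cauchy–Schwarz,
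$$P(\mathcal E')^2\le P'(\mathcal E')\,\mathbb E[\Lambda\mathbf 1_{\mathcal E'}]\le\delta e^{10/16}\le2\delta .$$
Hence $P(\mathcal G)\le\sqrt{32\delta}$. Adding $P(R_t>U_t)\le\delta$ proves (9).

For (a), choose $m\in[1,T]$ with $m\varepsilon_m\ge\Gamma_T/2$, and let $t=\lfloor m/(2^{12}\kappa^2)\rfloor$. Here $\varepsilon_m\le1$, so $t\varepsilon_m/2\ge2^{-14}\kappa^{-2}\Gamma_T-1$. The claim is trivial if $t\varepsilon_m=0$, and otherwise follows from (9) and $U_T\ge U_t$.

If (b) failed, the constant $U_t=t\varepsilon/2$ would be valid with $\delta=1/64$. Then (9) would give $1\le7/8$. ∎

**Remark 5.** Theorems 3 and 4 differ by two constant factors in their hypotheses.

- If $\Delta\in\mathcal P(F)$, then $\mathcal N\subseteq\mathcal P((1+4\kappa)F)$. So the competing algorithm must be valid on a class that is larger by a constant factor.
- The oscillation must be small. This can be arranged by scaling $(\Delta,F)$ by $\theta=1/(32\kappa)$, which turns $\varepsilon_m$ into $\theta\varepsilon_{\theta^2m}$.

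Neither is needed for the $K$-armed result below.

## 6. Applications

### 6.1 The $K$-armed problem

Here the complexity takes an explicit form. With the convention $1/0=\infty$, define
$$\varepsilon^\circ_m=\min\Big\{\tfrac14,\ \inf_\mu\max_x\Big[\Delta(x,\mu)+\sqrt{\tfrac{1-\mu_x}{m\mu_x}}\Big]\Big\},\qquad\Gamma^\circ_T=\sup_{1\le m\le T}m\,\varepsilon_m^\circ .$$

**Theorem 6.** *With $F=[-\frac12,\frac12]^K$, Algorithm 1 is $\delta$-certified on all $K$-armed problems. On each of them, with probability at least $1-\delta$,*
$$U_T=O\big(\ln^2(2KT/\delta)\,\ln(2T)\,(1+\Gamma_T^\circ)\big)\qquad\text{for all }T.$$
*Conversely, consider any algorithm that is $\delta$-certified on all $K$-armed problems. On every instance with $|\Delta|\le\frac14$ and for every $T$, it has $U_T\ge2^{-15}\Gamma_T^\circ-1$ with probability at least $1-7\sqrt\delta$.*

*Proof.* For $\mu_x>0$ we have $h(x)-h(\mu)=\operatorname{Cov}_\mu(h,\mathbf 1_x)/\mu_x$. Cauchy–Schwarz gives
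$$w_{\mu,m}(x)\le\sqrt{\frac{1-\mu_x}{m\mu_x}}.\tag{11}$$
Also $\varepsilon_m\le2\kappa$. Hence $\varepsilon_m\le8\kappa\,\varepsilon^\circ_{m/\kappa^2}$ and $\Gamma_T=O(1+\Gamma_T^\circ)$. The upper bound follows from Theorem 3.

For the converse it suffices, as before, to prove (9) with $\varepsilon=\varepsilon_m^\circ>0$ and $t=\lfloor m/2^{13}\rfloor\ge1$. Define $\mathcal G$ and $\mu$ as in the proof of Theorem 4. Pick $x$ with $\Delta(x,\mu)+\sqrt{(1-\mu_x)/(m\mu_x)}\ge\varepsilon$, and put $v=\mu_x(1-\mu_x)$.

If $v\ge1024/m$, then $g=4\cdot\mathbf 1_x/\sqrt{mv}$ satisfies (10), and the earlier proof applies unchanged.

Otherwise, let $N$ count the duels between $x$ and a different arm. The bound used for $J$ gives $\mathbb E[N\mid\mathcal G]\le4tv\le\frac12$. So $\mathcal E=\mathcal G\cap\{N=0\}$ has probability at least $P(\mathcal G)/2$. Modify $\Delta$ so that $x$ always beats every other arm, or so that it always loses to every other arm. Neither change affects the probability of any event contained in $\mathcal E$. On $\mathcal E$ there are two cases.

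- At least half of the duels avoid $x$. Then the regret against $x$ under the first modification is at least $t/4$.
- More than half of the duels are $(x,x)$. Then the regret under the second modification is at least $t/4$. To see this, compare with the empirical distribution of the arms in the remaining duels, or with any other arm if there are none.

Since $U_t\le t/8$ on $\mathcal E$, we get $P(\mathcal E)\le2\delta$, which implies (9). ∎

### 6.2 Bounds in terms of gaps

The next lemma holds for every class $F$. It bounds the complexity using a single function of one arm.

**Lemma 7.** *Let $\rho$ be any distribution and put $\operatorname{gap}(x)=\Delta(\rho,x)$. Then*
$$\varepsilon_m(\Delta)\le\sup_\mu\big\langle\mu,\ 2\kappa w_{\mu,m}-\operatorname{gap}\big\rangle .$$

*Proof.* The function $H_\mu(x)=\Delta(x,\mu)+\kappa w_{\mu,m}(x)$ is jointly continuous in $(\mu,x)$, with the weak topology on distributions. Map $\mu$ to the set of distributions supported on the maximizers of $H_\mu$. This correspondence on a compact convex set has a closed graph and nonempty convex values. It therefore has a fixed point $\mu$ (Glicksberg, 1952).

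For this $\mu$ we have $\max H_\mu=\langle\mu,H_\mu\rangle=\kappa\langle\mu,w_{\mu,m}\rangle$. This number is at least $\varepsilon_m$, and also at least $\langle\rho,H_\mu\rangle\ge\langle\mu,\operatorname{gap}\rangle$. Adding the two inequalities proves the lemma. ∎

**Corollary 8.** *In a $K$-armed problem, let $\rho$ be a von Neumann winner and let $Z$ be the set of arms with zero gap. Then*
$$\Gamma_T\le4\kappa\sqrt{(|Z|-1)T}+4\kappa^2\sum_{x\notin Z}\frac1{\operatorname{gap}(x)} .$$

*Proof.* Fix $x_0\in Z$. By (11) and $\sqrt{1-\mu_{x_0}}\le\sum_{x\ne x_0}\sqrt{\mu_x}$,
$$\langle\mu,w_{\mu,m}\rangle\le2\sum_{x\ne x_0}\sqrt{\mu_x/m}.$$
Insert this in Lemma 7. Use Cauchy–Schwarz on $Z\setminus\{x_0\}$, and maximize each remaining term over $\mu_x$. ∎

The complexity can be much smaller than this bound. Suppose arm 1 beats every other arm by $T^{-1/2}$, and arm 2 beats arms $3,\dots,K$ by $\frac14$. The Condorcet gaps give nothing better than the worst-case rate $\sqrt{KT}$. The same calculation with $\rho$ concentrated on arm 2 gives $\Gamma_T=O(\sqrt T+K)$.

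### 6.3 Continuous arms

Call a Borel set $Y\subseteq X$ *$(r,D)$-simple* if every $h\in F$ is uniformly within $r$, on $Y$, of a member of one fixed linear space. This space must consist of bounded Borel functions, contain the constants, and have dimension at most $D$.

**Corollary 9.** *Let $\Delta\in\mathcal P(F)$, let $\rho$ be a von Neumann winner, and fix $D$. Let $N(r)$ be the least number of $\big(r/(16\kappa\sqrt D),D\big)$-simple sets that cover $\{\operatorname{gap}\le r\}$. For every $r_*\in(0,1]$,*
$$\varepsilon_m(\Delta)\le\frac{r_*}2+\frac{4\kappa^2D}m\sum_{j\ge0:\ 2^jr_*\le1}\frac{N(2^jr_*)}{2^jr_*}.$$
*In particular, if $N(r)=O(r^{-z})$ with $z\ge0$, then with probability at least $1-\delta$ Algorithm 1 has*
$$R_T\le U_T=\tilde O\big(T^{(z+1)/(z+2)}\big)\qquad\text{for all }T.$$
*The algorithm is not told $z$, $D$ or $\rho$.*

*Proof.* We first show that an $(r,D)$-simple set $Y$ satisfies
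$$\int_Yw_{\mu,m}\,d\mu\le2\sqrt D\,r\,\mu(Y)+\sqrt{D\mu(Y)/m}.\tag{12}$$
For $h\in F$, the function $(h-h(\mu))/\sqrt{1+mV_\mu(h)}$ has norm at most $m^{-1/2}$ in $L^2(\mu)$. On $Y$ it is within $r$ of some $f$ in the linear space. So $f$ has norm at most $a=m^{-1/2}+r\sqrt{\mu(Y)}$ in $L^2(\mu|_Y)$.

Let $(f_j)$ be an orthonormal basis of the image of the space in $L^2(\mu|_Y)$. The space has finite dimension, so outside a single null set every such $f$ satisfies $|f|\le a(\sum_jf_j^2)^{1/2}$. Thus $w_{\mu,m}\le r+a(\sum_jf_j^2)^{1/2}$ almost everywhere on $Y$. Integrating and applying Cauchy–Schwarz gives (12).

Now partition $X$ into $\{\operatorname{gap}\le r_*\}$ and the shells $\{r/2<\operatorname{gap}\le r\}$ for $r=2r_*,4r_*,\dots$. Split the part at scale $r$ into at most $N(r)$ disjoint simple sets. For each such set $Y$, (12) and the inequality of arithmetic and geometric means give
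$$2\kappa\int_Yw_{\mu,m}\,d\mu\le\frac r4\mu(Y)+2\kappa\sqrt{\frac{D\mu(Y)}m}\le\frac r2\mu(Y)+\frac{4\kappa^2D}{mr}.$$
On a shell, the first term on the right is at most $\int_Y\operatorname{gap}\,d\mu$. On the innermost part these terms sum to at most $r_*/2$. Lemma 7 gives the bound on $\varepsilon_m$. For the last claim, take $r_*=m^{-1/(z+2)}$ and apply Theorem 3. ∎

Three cases answer the question about continuous arms raised by Zoghi et al. (2014).

1. **Lipschitz preferences.** For $1$-Lipschitz functions, sets of diameter $2r$ are $(r,1)$-simple. So $z$ is a near-optimality dimension of the gap function, and the rate is that of Bubeck et al. (2011) for numerical rewards.
2. **Hölder preferences of any order $\alpha>0$ on $[0,1]^d$.** By Taylor's theorem, cubes with side of order $r^{1/\alpha}$ are $(r,D)$-simple, with $D$ depending only on $\alpha$ and $d$. One can always take $z=d/\alpha$, which gives $\tilde O(T^{(\alpha+d)/(2\alpha+d)})$. The rate improves whenever fewer cubes are near-optimal.
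3. **Quadratic growth.** Suppose $\alpha=2$ and $\operatorname{gap}(x)\ge c\operatorname{dist}(x,Z)^2$ for a finite set $Z$ and some $c>0$. Then $N(r)=O(1)$, and the regret is $\tilde O(\sqrt T)$ for every fixed $d$. The arms of $Z$ may beat one another in a cycle.

The exponent in Corollary 9 cannot be improved, even without certificates. Take a Hölder instance $\Delta(x,y)=\operatorname{gap}(y)-\operatorname{gap}(x)$ with $|\Delta|\le\frac14$. Suppose that, for small $r$, the set $\{\operatorname{gap}\le r\}$ contains $\Omega(r^{-z})$ points that are $r^{1/\alpha}$-separated, with $z>0$. A constant fraction of them, say $M$, are the peaks of nonnegative bumps of height $r$ with disjoint supports and as small a fixed Hölder norm as we wish.

Apply Theorem 4 with $F$ replaced by the convex hull of these bumps and their negatives, and with $m=M/r^2$. Any $\mu$ gives mass at most $1/M\le\frac12$ to the support of some bump. The width at its peak is then at least $r/3$, so $\varepsilon_m\ge\kappa r/3-r\ge r$. Choose $r$ of order $t^{-1/(z+2)}$ so that $m\ge2^{12}\kappa^2t$. By Theorem 4(b), every algorithm has regret $\Omega(t^{(z+1)/(z+2)})$, with constant probability, on some instance within uniform distance $O(r)$ of $\Delta$.

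## 7. Conclusions

The regret that can be certified in a dueling bandit problem is determined by one design problem, (1), and a single horizonless algorithm attains it. The general lower bound uses only perturbations of the form $g(x)-g(y)$. Thus, even when the preferences are cyclic, ruling out changes of utility already accounts for the whole cost, up to the factors stated above.

Several questions remain. Our upper bound loses $\ell_T^2\ln T$ and large constants. For general classes, the lower bound needs the enlargement in Remark 5. Finally, ROD maintains weights on a net, so its running time is exponential in the dimension, and we have not tested it empirically.

## 8. Appendix

### 8.1 The estimator

Fix an epoch. We claim that for all $x\in X$ and $f\in F$,
$$\big|f(x)-f(\mu)-\langle\mu,\phi_xf\rangle\big|\le w(x),\qquad\langle\mu,\phi_x^2\rangle\le m\,w(x)^2,\qquad|\phi_x|\le m\,w(x).\tag{13}$$
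The last two bounds are immediate from the definition of $\phi_x$.

For the first, write $h=h_x$ and $a=\sqrt{1+mV_\mu(h)}$. The function
$$f\mapsto f(x)-f(\mu)-w(x)\sqrt{1+mV_\mu(f)}$$
attains its maximum over $F$, namely zero, at $h$. Since $F$ is convex, its derivative at $h$ in the direction $f-h$ is nonpositive. That is,
$$f(x)-f(\mu)-\langle\mu,\phi_xf\rangle\le h(x)-h(\mu)-\langle\mu,\phi_xh\rangle=w(x)\Big(a-\frac{a^2-1}a\Big)\le w(x).$$
Replacing $f$ by $-f$ proves (13). Because $\langle\mu,\phi_x\rangle=0$, the bound also holds when a constant is added to $f$.

### 8.2 Proof of Lemma 2

Condition on the history before epoch $k$, and let $\mathbb E_t$ denote expectation given the history before round $t$. We use one concentration inequality. If $Z_t\le\theta$ is adapted and $\theta>0$ is fixed, then with probability at least $1-e^{-L}$,
$$\sum_{t\le\tau}(Z_t-\mathbb E_tZ_t)\le\frac1\theta\sum_{t\le\tau}\mathbb E_tZ_t^2+\theta L\qquad\text{for all }\tau.\tag{14}$$
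This follows from $e^y\le1+y+y^2$ for $y\le1$ and the maximal inequality for nonnegative supermartingales. We apply (14) at most $2|X_k|+k+2$ times in epoch $k$. The total probability of failure is therefore at most $\sum_k(k+4)\delta/(32\cdot4^k)<\delta$.

Write $G_t=a_t+c_t$, where $a_t(x)=\phi_x(x_t)o_t$ and $c_t=\beta B_t+2\beta I_t$. Let $f_t=\Delta(\cdot,\pi_t)$. This is an element of $F$ plus a constant, and $f_t(\pi_t)=0$. By (13) and Lemma 1(a), pointwise on $X_k$,
$$|\mathbb E_ta_t-f_t+f_t(\mu)|\le u,\qquad\mathbb E_ta_t^2\le\tfrac14mu^2,\qquad|a_t|\le\tfrac12mu,\qquad0\le c_t\le3\beta mu.\tag{15}$$
In particular, $G_t\le\gamma$.

*The update.* The convex function $\zeta\mapsto\zeta+\langle\pi_t,\gamma e^{(G_t-\zeta)/\gamma}\rangle$ has derivative zero at $\zeta_t$. Comparing with its value at $0$ gives
$$\zeta_t+\langle\pi_{t+1},\gamma\rangle\le\langle\pi_t,\gamma+G_t+G_t^2/\gamma\rangle .$$
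For $x\in X_k$ we have $\pi_1(x)\ge1/(m|X_k|)\ge e^{-L}$, so
$$\sum_{t\le\tau}(G_t(x)-\zeta_t)=\gamma(x)\ln\frac{\pi_{\tau+1}(x)}{\pi_1(x)}\le\gamma(x)L .$$
Also $\langle\pi_1,u\rangle\le\min_{X_k}u+2/m\le3u(x)$. Combining these three facts,
$$\sum_{t\le\tau}G_t(x)+\lambda Lm\,p_{\tau+1}\le(L+3)\gamma(x)+\sum_{t\le\tau}\Big[Y_t+\langle\pi_t,c_t\rangle+2\langle\pi_t,c_t^2/\gamma\rangle\Big],\tag{16}$$
where $Y_t=\langle\pi_t,a_t+2a_t^2/\gamma\rangle$.

Since $\langle\pi_t,c_t\rangle=\beta b_t+2\beta i_t\le4\beta p_t$, (15) gives
$$2\langle\pi_t,c_t^2/\gamma\rangle\le\frac{6\beta}\lambda\langle\pi_t,c_t\rangle\le\frac{p_t}4.\tag{17}$$

*The comparator's estimates.* For each $x\in X_k$, apply (14) to $-a_t(x)$ with $\theta=mu(x)$. By (15),
$$\sum_{t\le\tau}a_t(x)\ge\sum_{t\le\tau}\big(f_t(x)-f_t(\mu)\big)-\big(\tfrac54n+mL\big)u(x).\tag{18}$$

*The algorithm's estimates.* We have $|a_t+2a_t^2/\gamma|\le\sqrt2\,|a_t|$. So (15) and Minkowski's inequality give
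$$Y_t\le mp_t,\qquad\mathbb E_tY_t^2\le\tfrac12mp_t^2,\qquad\mathbb E_tY_t\le-f_t(\mu)+\tfrac54p_t .$$
The number $mp_t$ is known before round $t$ and lies in $[1,2^{k+1}]$. For $j=0,\dots,k+1$, apply (14) to $Y_t\mathbf 1\{mp_t\le2^j\}$ with $\theta=2^j$. For a given $\tau\ge1$, use the least $j$ with $2^j\ge mP_\tau$. This yields
$$\sum_{t\le\tau}Y_t\le\sum_{t\le\tau}\big(-f_t(\mu)+\tfrac74p_t\big)+2mLP_\tau ,\tag{19}$$
which is trivial for $\tau=0$.

*Proof of (2).* Substitute (17), (18) and (19) into (16). The terms $f_t(\mu)$ cancel, and the coefficient of $u(x)$ is at most
$$\tfrac54n+mL+(L+3)\lambda Lm\le\tfrac54n+3\lambda L^2m\le\tfrac74n .$$
This proves (2) on $X_k$, with $\frac74$ in place of the final coefficient $2$.

For a general $x$, pass to a net point within distance $r_k$. The function $f_t$ is $1$-Lipschitz under $\varrho$. With Lemma 1(a), the resulting error is at most
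$$n\big(3+\beta+\beta m/2\big)r_k\le2\beta mn\,r_k=\frac n{4m}\le\frac n4u(x).$$
This proves (2).

*Proof of (3).* Fix $x\in X_k$. Put $f=\Delta(x,\cdot)-\Delta(x,\mu)$ and $\theta=\sqrt{1+mV_\mu(f)}$. By skew-symmetry and $F=-F$, the function $f$ is an element of $F$ plus a constant. Hence $|f|\le\min\{1,\theta w\}$, and so $f^2\le\theta w$. It follows that
$$\theta^2\le1+m\theta\langle\mu,w\rangle\le\theta mq,$$
that is, $\theta\le mq$.

Apply (14) with this $\theta$ to $Z_t=\frac12(f(x_t)+f(y_t))\le1\le\theta$. Since $\mathbb E_tZ_t^2\le\theta(q+p_t)/2$,
$$\sum_{t\le\tau}(Z_t-\mathbb E_tZ_t)\le\sum_{t\le\tau}\frac{q+p_t}2+mLq\le\sum_{t\le\tau}\frac{p_t}2+nq .$$
Passing from the net to a general $x$ costs at most $2nr_k\le nq$. This proves (3). ∎
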